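# Correcting Label-Dependent Selection Bias by Unlabeled Data: Smooth Selection and Rough Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sample selection bias that depends on inputs and labels jointly, given a labeled training sample and an unlabeled test sample. We show that it can be corrected, with no instrument and no parametric model, when selection is smoother in the input than the labels are. Consider finitely many classes on $[0,1]^d$, with input density and importance weights bounded above and below. Let the weights be $\gamma$-Hölder and the class probabilities $\alpha$-Hölder, with $\alpha$ not an integer. If $\gamma\le\alpha$, the weights are never identified unless the labels are deterministic. If $\gamma>\alpha$, they are identified under a roughness condition that holds for an open and dense set of class probabilities. Under this condition, and for $\gamma>\max\{\alpha,d/2\}$, we determine the minimax rates for the weights and for the test risk up to constant factors. With $m$ observations of each kind, the rate for the risk is $m^{-(\gamma-\alpha)/\max\{2\gamma,\,\gamma+\alpha+d/2\}}$.

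## 1 Introduction

A training sample is seldom a uniform draw from the population on which the learner will be tested. Suppose we observe $(x_1,y_1),\dots,(x_m,y_m)$ iid from a training distribution $P$ on $\mathcal X\times\mathcal Y$. Independently, we observe $x'_1,\dots,x'_m$ iid from the input marginal $Q_X$ of a test distribution $Q$. If members of the test population enter the training set with a positive probability that depends on $(x,y)$, then $Q=\beta P$, where the importance weight $\beta(x,y)$ is inversely proportional to that probability.

Huang, Smola, Gretton, Borgwardt and Schölkopf [12] introduced kernel mean matching (KMM), which chooses weights so that the training inputs resemble the test inputs. Since the unrestricted problem has no solution, their theory assumes that $\beta$ depends on $x$ alone. Yet their first motivating example and several of their experiments select on the label as well. Such selection is common:

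1. Whether a patient is referred for a diagnostic test depends on recorded characteristics such as age. It also depends on unrecorded symptoms, and hence on the diagnosis.
2. Curators of a data set retain rare classes preferentially, at a rate that varies with the conditions under which an example was recorded.

At first sight, unlabeled data cannot resolve such a bias. For binary labels with $\eta(x)=P(y=1\mid x)$, the data determine only $P$ and
$$\frac{dQ_X}{dP_X}(x)=\beta(x,0)+\big(\beta(x,1)-\beta(x,0)\big)\,\eta(x).$$
This is one equation for two unknown functions. Suppose, however, that $\eta$ fluctuates at scales on which $\beta$ is smooth. Then the fine fluctuations of the left side are those of $\eta$, multiplied by $\beta(x,1)-\beta(x,0)$. Comparing the two supplies the missing equation.

Our main result, Theorem 1, shows in Hölder classes when this works and what it costs. It gives the threshold for identification and, when the weights have smoothness above $d/2$, matching upper and lower bounds. The optimal estimator matches means at two scales. Two further results treat other settings. Theorem 3 proves generic identification on general compact spaces, which covers regression with bounded responses. Theorem 12 gives an approximate correction for single-index labels with a random direction in high dimension, when the weights and their reciprocals lie in a kernel ball.

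**Earlier work.** Most corrections restrict the variables on which selection depends. This is true of covariate shift [12, 20], label shift [21, 15], sparse joint shift [4] and shadow variable methods [6, 14]. Others use a finite-dimensional component, such as Heckman's model [10] or a linear index in the outcome equation [7, 13]. Closest in formulation, Maity et al. [17] fit label-dependent weights by matching input marginals. Their weights form a parametric exponential family, and they prove identification when each class has a region where its label is certain. In our main result, both selection and labels are nonparametric and may depend on every variable.

The closest idea comes from spatial statistics, where an exposure that is rougher than an unmeasured confounder can reveal a regression slope [18, 9]. Datta and Stein [5] characterize when a constant slope between Gaussian random fields is consistently estimable, and estimate it by local differencing. Our unknowns are functions, and we obtain minimax rates under an unknown input density with no smoothness. To our knowledge, neither these rates nor this route to correcting selection bias were known. We credit other ingredients where they are used.

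## 2 Sample Reweighting

### 2.1 Label-dependent correction

Write $P[f]=\int f\,dP$. The test risk of a loss $l$ is $Q[l]=P[\beta l]$. The unlabeled data constrain a candidate weight $b(x,y)$ only through
$$(bP)_X=Q_X. \tag{1}$$
We call $\beta$ *identified* in a class $\mathcal W$ if it is the only solution of (1) in $\mathcal W$. Any other nonnegative solution defines a test distribution $bP$ that produces the same data.

Let $\Phi$ be the feature map of a kernel on $\mathcal X$. The label-dependent form of KMM minimizes
$$J_m(b)=\Big\|\frac1m\sum_{i=1}^m b(x_i,y_i)\Phi(x_i)-\frac1m\sum_{i=1}^m\Phi(x'_i)\Big\| \tag{2}$$
over a class of weights. The problem is convex whenever the class is.

### 2.2 The model and the main result

Except in Lemma 2, Theorem 3 and Section 5, let $\mathcal X=[0,1]^d$ and $\mathcal Y=\{0,\dots,K\}$ with $K\ge1$. Let $e(y)\in\mathbb R^K$ have coordinates $e_k(y)=\mathbf 1\{y=k\}$. The test and training class probabilities are
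$$\zeta(x)=\mathbf E_Q[e(y)\mid x],\qquad \eta(x)=\mathbf E_P[e(y)\mid x].$$

The norm $\|f\|_{C^s}$ adds the suprema of all derivatives of order at most $\lceil s\rceil-1$ and the Hölder seminorms, of exponent $s-\lceil s\rceil+1$, of the highest ones. Cubes are axis-parallel and contained in $\mathcal X$. We use the following standard facts. On a cube of side $h$, a function is within $Ch^s\|f\|_{C^s}$ of its Taylor polynomial. Bounded $C^s$ norms are preserved, uniformly over cubes, by products and by quotients whose denominators stay away from zero. Finally, on $\mathcal X$ [11, Appendix A],
$$\|fg\|_{C^s}\le C\big(\|f\|_{C^s}\|g\|_\infty+\|f\|_\infty\|g\|_{C^s}\big). \tag{3}$$

**Key Assumption 1 (smooth selection):** $Q=\beta P$, where $\beta\ge1/B$ and $\|\beta(\cdot,y)\|_{C^\gamma}\le B$ for every $y$. The marginal $Q_X$ has a density between $1/B$ and $B$.

No smoothness of this density is required. The density of $P_X$ lies between $B^{-2}$ and $B^2$.

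Let $\Pi$ be the polynomials of degree at most $p=\lceil\gamma\rceil-1$, and put $\operatorname{dist}_I(f)=\inf_{\pi\in\Pi}\sup_I|f-\pi|$. We call $f:\mathcal X\to\mathbb R^K$ *$(\alpha,\kappa)$-rough* if
$$\operatorname{dist}_I(a\cdot f)\ge\kappa|a|h^\alpha\quad\text{for all }a\in\mathbb R^K\text{ and all cubes }I,\text{ where }h\text{ is the side of }I. \tag{4}$$

**Key Assumption 2 (rough labels):** $\|\zeta\|_{C^\alpha}\le B$, and $\zeta$ is $(\alpha,\kappa)$-rough.

Let $\mathcal M$ be the set of pairs $(P,Q)$ satisfying both assumptions. The minimax errors for the risk and for the weights are
$$\mathcal R_m^{\rm risk}=\sup_{0\le l\le1}\ \inf_{\hat R}\ \sup_{\mathcal M}\mathbf E\big|\hat R-Q[l]\big|,\qquad \mathcal R_m^{\rm wt}=\inf_{\hat\beta}\ \sup_{\mathcal M}\mathbf E\|\hat\beta-\beta\|_{L_1(P)}.$$
For $0\le D\le d$, define
$$\Gamma(D)=\max\Big\{2\gamma+D,\ \gamma+\alpha+\frac{d+D}2\Big\},\qquad \rho(D)=\frac{\gamma-\alpha}{\Gamma(D)},\qquad d_*=d\Big(1-\frac\alpha\gamma\Big).$$

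**Theorem 1** *Let $0<\alpha<\gamma$, with $\alpha$ not an integer.*

*(a) Among class probability functions in $C^\alpha$, those that are $(\alpha,\kappa)$-rough for some $\kappa>0$ form an open and dense set in the $C^\alpha$ norm. If $\zeta$ lies in this set, every $\beta$ satisfying Key Assumption 1 is identified among $C^\gamma$ weights.*

*(b) Let $B$ be large enough and $\kappa$ small enough, depending only on $d,K,\alpha,\gamma$. If $\gamma>d/2$, then*
$$\mathcal R_m^{\rm risk}\asymp m^{-\rho(0)},\qquad \mathcal R_m^{\rm wt}\asymp m^{-\rho(d_*)}.$$
*If $\gamma\le d/2$, these lower bounds still hold, and both errors are $O(m^{-(\gamma-\alpha)/(2\gamma+d)})$. All the upper bounds hold for every $B$ and $\kappa$.*

Proposition 4 shows that $\gamma>\alpha$ is necessary. When $\gamma-\alpha\ge d/2$, the exponent for the risk is $\frac12(1-\alpha/\gamma)$, which does not involve $d$. For $\gamma>d/2$ and $\alpha\to0$, the two exponents tend to the usual values $1/2$ and $\gamma/(2\gamma+d)$, although no test label is observed.

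Constants $c,C>0$ may change from line to line. In the proof of Theorem 1 they depend only on $d,K,\alpha,\gamma,B,\kappa$.

## 3 Distribution Matching

### 3.1 When matching determines the weights

We first note that identification is all that KMM needs for consistency.

**Lemma 2** *Let $\mathcal X,\mathcal Y$ be compact metric spaces, and let the kernel be continuous and universal. Suppose $\beta$ is identified in a compact set $\mathcal W_0\subset C(\mathcal X\times\mathcal Y)$. Almost surely, every sequence $b_m\in\mathcal W_0$ with $J_m(b_m)\to0$ converges uniformly to $\beta$. This includes every sequence of minimizers.*

**Proof** The law of large numbers in Hilbert space, applied on finite nets of $\mathcal W_0$, shows that $J_m(b)$ converges uniformly to $\|P[b\Phi]-Q[\Phi]\|$. This limit is continuous in $b$. By universality it vanishes only under (1), and hence only at $\beta$. Compactness gives the claim. ∎

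Next we show that identification is typical, even with continuous labels. Let $\nu$ be a finite measure of full support on $\mathcal Y$. Let $\mathcal E$ be the set of jointly continuous conditional densities $z(x,y)$ with respect to $\nu$. It is complete in the supremum norm.

**Theorem 3** *Let $\mathcal X,\mathcal Y$ be compact metric spaces, where $\mathcal X$ has no isolated points. Let $\mathcal W$ be a countable union of compact subsets of $C(\mathcal X\times\mathcal Y)$. There is a dense $G_\delta$ set $\mathcal E_0\subset\mathcal E$ with the following property. If $Q$ has its conditional density in $\mathcal E_0$, $Q_X$ has full support, and $Q=\beta P$ for a strictly positive $\beta\in\mathcal W$, then $\beta$ is identified in $\mathcal W$.*

For example, $\mathcal W$ may be the reproducing kernel Hilbert space of any continuous kernel on $\mathcal X\times\mathcal Y$. One set $\mathcal E_0$ serves all its positive members. For genericity results in models that do have an instrument, see [1].

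**Proof** Write $\mathcal W$ as an increasing union of compact sets $\mathcal W_n$. The sets
$$\mathcal U_n=\{u=b/\beta-1:\ b,\beta\in\mathcal W_n,\ \beta\ge1/n,\ \|u\|_\infty\ge1/n\}$$
are compact. Put $\langle u,z\rangle(x)=\int u(x,y)z(x,y)\,d\nu(y)$, and let $\mathcal N_n$ consist of those $z\in\mathcal E$ with $\langle u,z\rangle\equiv0$ for some $u\in\mathcal U_n$. Each $\mathcal N_n$ is closed. If $b\ne\beta$ solves (1), then $\langle b/\beta-1,z\rangle$ vanishes $Q_X$-almost everywhere, and hence everywhere, so $z$ lies in some $\mathcal N_n$. By Baire's theorem it suffices to show that each $\mathcal N_n$ has empty interior.

By equicontinuity there are finitely many points $t_i\in\mathcal X$ and continuous probability densities $f_j$ on $\mathcal Y$, each supported in a small ball, such that
$$\max_{i,j}|\langle u,f_j\rangle(t_i)|\ge 1/(2n)\quad\text{for all }u\in\mathcal U_n. \tag{5}$$
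Fix $z\in\mathcal E$ and $\epsilon\in(0,1)$. Choose distinct points $t_{ij}$, different from all the $t_i$. Take them so close to $t_i$ that moving from $t_i$ to $t_{ij}$ changes $\langle u,z\rangle$ and $\langle u,f_j\rangle$ by less than $\epsilon/(4n)$, for every $u\in\mathcal U_n$.

Take continuous $\chi_{ij}:\mathcal X\to[0,1]$ with disjoint supports that equal one at $t_{ij}$ and vanish at all the $t_i$. Then
$$z'=z+\epsilon\sum_{i,j}\chi_{ij}(x)\,(f_j-z)$$
belongs to $\mathcal E$ and tends to $z$ as $\epsilon\to0$. Suppose $\langle u,z'\rangle\equiv0$ with $u\in\mathcal U_n$. Evaluation at $t_i$ gives $\langle u,z\rangle(t_i)=0$. Evaluation at $t_{ij}$ then gives $|\langle u,f_j\rangle(t_{ij})|<1/(4n)$. Thus $|\langle u,f_j\rangle(t_i)|<1/(2n)$ for all $i,j$, contradicting (5). So $z'\notin\mathcal N_n$. ∎

Back on the cube, we can say what the exceptional label laws look like.

**Proposition 4** *Let Key Assumption 1 hold, and let $\zeta$ be continuous.*

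*(a) If some $\zeta_k$ is $C^\gamma$ with values in $(0,1)$ on some cube, then neither $\beta$ nor $Q(y=k)$ is identified among positive $C^\gamma$ weights. This applies whenever $\zeta\in C^\alpha$ with $\alpha\ge\gamma$ and the labels are not deterministic.*

*(b) If $K=1$ and $\zeta$ is $C^\gamma$ on no cube, then $\beta$ is identified among $C^\gamma$ weights.*

**Proof** (a) Let $\chi\ge0$ be a smooth bump inside the cube. For small $t$, the weight $\beta\,(1+t\chi(x)(e_k(y)-\zeta_k(x)))$ is positive, is $C^\gamma$, and solves (1). It changes $Q(y=k)$ by $tQ[\chi\zeta_k(1-\zeta_k)]$.

(b) If $b$ solves (1), then $u_y=b(\cdot,y)/\beta(\cdot,y)-1$ satisfies $u_0+(u_1-u_0)\zeta=0$. Near any point where $u_1\ne u_0$, the function $\zeta=u_0/(u_0-u_1)$ would be $C^\gamma$. Hence $u_1=u_0=0$. ∎

### 3.2 Rough labels

From now until Section 5, $\alpha$ and $\gamma$ are as in Theorem 1. The next lemma says that smooth factors neither create nor destroy roughness.

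**Lemma 5** *(a) If $f\in C^\alpha$ and $u\in C^\gamma(I)$ take values in $\mathbb R^K$, and $I$ is a cube of side $h$, then*
$$\operatorname{dist}_I(u\cdot f)\le C\|f\|_{C^\alpha}\big(h^\alpha\sup_I|u|+h^\gamma\|u\|_{C^\gamma(I)}\big). \tag{6}$$

*(b) Under Key Assumption 1, suppose one of $\zeta,\eta$ has $C^\alpha$ norm at most $B$ and is $(\alpha,\kappa)$-rough. Then the other has norm at most $C$ and is $(\alpha,c)$-rough.*

**Proof** (a) Let $T$ be the Taylor polynomial of $f$ at a point of $I$. The function $u\cdot T$ has $C^\gamma(I)$ norm at most $C\|u\|_{C^\gamma(I)}\|f\|_{C^\alpha}$, which gives the second term. The remainder $u\cdot(f-T)$ gives the first.

(b) For $s\in[1/B,B]^{K+1}$ and $t$ near the simplex in $\mathbb R^K$, put
$$F(s,t)_k=\frac{s_kt_k}{s_0(1-\sum_jt_j)+\sum_js_jt_j}.$$
Bayes' rule gives $\zeta=F(\beta,\eta)$ and $\eta=F(1/\beta,\zeta)$. This proves the norm bound and shows that the two directions are symmetric. Suppose $\zeta$ is rough, and put $s=1/\beta$.

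On a small cube $I$, let $T$ be the Taylor polynomial of $\zeta$ at $x_I\in I$, and let $G=\partial_tF(s(x_I),\zeta(x_I))$. Since $F(1/s,\cdot)$ inverts $F(s,\cdot)$, we have $\|G^{-1}\|\le C$. On $I$, the functions $s,T,\zeta$ vary by $O(h^{\min(\alpha,1)})$, and $\zeta-T=O(h^\alpha)$. Therefore
$$\eta=F(s,T)+G(\zeta-T)+O(h^{\alpha+\min(\alpha,1)}).$$
The first term has bounded $C^\gamma(I)$ norm, and the coordinates of $T$ lie in $\Pi$. It follows that
$$\operatorname{dist}_I(a\cdot\eta)\ge\kappa|G^\top a|h^\alpha-C|a|\big(h^\gamma+h^{\alpha+\min(\alpha,1)}\big).$$
This is at least $c|a|h^\alpha$ for $h$ below a constant. Larger cubes contain a cube of that constant size. ∎

We now construct rough functions by adding bumps at every scale, in the manner of Giné and Nickl's argument [8] that self-similarity is generic.

Choose $\phi=(\phi_1,\dots,\phi_K)$ smooth and compactly supported in $(0,1)^d$, orthonormal in $L_2$, and orthogonal to all polynomials of degree at most $2d(p+1)$. Let $\phi_I$ be $\phi$ translated and dilated to the cube $I$, with unchanged height. For an integer $N\ge2$, let $\mathcal D_j$ be the grid of cubes of side $N^{-j}$. Given orthogonal $K\times K$ matrices $O_I$, put
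$$W=\sum_{j\ge0}W_j,\qquad W_j=N^{-j\alpha}\sum_{I\in\mathcal D_j}O_I\phi_I.$$
Derivatives of $W_j$ of order $k$ are $O(N^{j(k-\alpha)})$. With constants independent of $N$ and of the matrices,
$$\|W\|_{C^\alpha}\le C,\qquad \Big\|\sum_{i<j}W_i\Big\|_{C^\gamma}\le CN^{(j-1)(\gamma-\alpha)},\qquad \Big\|\sum_{i\ge j}W_i\Big\|_\infty\le CN^{-j\alpha}. \tag{7}$$
The last two bounds are geometric sums. For the first, let $k=\lfloor\alpha\rfloor$. Increments of $k$-th derivatives over a distance $t$ are at most $C\sum_jN^{j(k-\alpha)}\min\{1,N^jt\}\le Ct^{\alpha-k}$, because $k<\alpha<k+1$.

**Lemma 6** *There is a constant $N$ with the following property. For every continuous $f:\mathcal X\to\mathbb R^K$, the matrices $O_I$ can be chosen so that $f+\epsilon W$ is $(\alpha,c\epsilon)$-rough for all $\epsilon>0$. If $f$ is constant, every choice works.*

**Proof** For a grid cube $I$ of side $h$, let $\mathcal A_I(f)=h^{-\alpha-d}\int_If\phi_I^\top$. Bessel's inequality and the vanishing moments give
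$$|a^\top\mathcal A_I(f)|\le h^{-\alpha}\operatorname{dist}_I(a\cdot f).$$
Together with (7), this shows $\|\mathcal A_I(W)-O_I\|\le C(N^{\alpha-\gamma}+N^{-\alpha})$. Fix $N$ so that the right side is at most $1/2$.

Let $O_I$ be the orthogonal factor in a polar decomposition of $\mathcal A_I(f)$. It is arbitrary when $f$ is constant. The singular values of $\mathcal A_I(f)+\epsilon O_I$ are at least $\epsilon$, so those of $\mathcal A_I(f+\epsilon W)$ are at least $\epsilon/2$. This proves (4) on grid cubes. Every cube of side $h$ contains a grid cube of side at least $h/(2N)$. ∎

**Proof of Theorem 1(a)** Openness follows from $\operatorname{dist}_I(a\cdot f)\le C|a|h^\alpha\|f\|_{C^\alpha}$. For density, shrink the given class probabilities slightly towards the center of the simplex, and apply Lemma 6 with small $\epsilon$.

Now let a $C^\gamma$ weight $b$ solve (1), and write $b/\beta-1=u_0(x)+u(x)\cdot e(y)$. Then $u_0+u\cdot\zeta=0$. As cubes $I$ shrink to a point $x$, (4) and (6) give
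$$\kappa|u(x)|h^\alpha\le\operatorname{dist}_I(u_0)+\operatorname{dist}_I\big((u-u(x))\cdot\zeta\big)=o(h^\alpha).$$
Thus $u=0$, and then $u_0=0$. ∎

### 3.3 Matching at two scales

Fluctuations at scale $h$ determine the differences between the class weights up to an error $h^{\gamma-\alpha}$. To this accuracy the weights are polynomials on much larger cubes, so information from many small cubes can be pooled. Set
$$h=N^{-j},\qquad H=N^{-\lfloor j(1-\alpha/\gamma)\rfloor},\qquad r=h^{\gamma-\alpha}\asymp H^\gamma. \tag{8}$$
Grid cubes $I$ of side $h$ are *cells*, and grid cubes $\Lambda$ of side $H$ are *blocks*. As $h\to0$, both $H$ and $h/H$ tend to zero.

For any cube $I$, write $P_I[f]=|I|^{-1}P[f\,\mathbf 1\{x\in I\}]$, and define $Q_I$ likewise. Let $v_I(x)$ be the vector of monomials of degree at most $p$, in coordinates that map $I$ to the unit cube. The density bounds imply that $P_I[v_Iv_I^\top]$ has eigenvalues in $[c,C]$.

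Divide each cell into $L^d$ equal subcubes, and let $g_I$ be the vector of their indicators. The fine features are these indicators with their polynomial part removed:
$$\psi_I=g_I-P_I[g_Iv_I^\top]\,P_I[v_Iv_I^\top]^{-1}v_I. \tag{9}$$
They are bounded and orthogonal to $\Pi$ under $P_I$. So, for fixed $L$ and any bounded function $f$ of $x$,
$$|P_I[\psi_If]|\le C\operatorname{dist}_I(f). \tag{10}$$

**Lemma 7** *There is a constant $L$ such that, throughout $\mathcal M$, every cell and every $a\in\mathbb R^K$ satisfy*
$$c|a|h^\alpha\le|P_I[\psi_I\,a\cdot\eta]|\le C|a|h^\alpha.$$

**Proof** By Lemma 5(b), $\eta$ has bounded $C^\alpha$ norm and is $(\alpha,\kappa')$-rough for a constant $\kappa'$. The upper bound follows from (10).

Let $f$ be the residual of $a\cdot\eta$ after projection onto $\Pi$ in $L_2(P_I)$. Then $P_I[\psi_I\,a\cdot\eta]=P_I[g_If]$ and $\sup_I|f|\ge\kappa'|a|h^\alpha$. If $T$ is a Taylor polynomial of $\eta$ on $I$, then $f$ is $a\cdot(\eta-T)$ minus a polynomial of size $O(|a|h^\alpha)$ on $I$. On each subcube, both terms oscillate by at most $C|a|h^\alpha L^{-\min(\alpha,1)}$, with $C$ independent of $L$. For a large constant $L$, there is therefore a subcube on which $f$ has constant sign and $|f|\ge\kappa'|a|h^\alpha/2$. The corresponding coordinate of $P_I[g_If]$ gives the lower bound. ∎

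On a block $\Lambda$ we represent weights in the basis $\varphi_\Lambda=(v_\Lambda,w_\Lambda)$, where $w_\Lambda(x,y)=e(y)\otimes v_\Lambda(x)$. For cells $I\subset\Lambda$, put
$$Z_I=P_I[\psi_Iw_\Lambda^\top],\qquad t_I=Q_I[\psi_I].$$
We match the means of $v_\Lambda$ exactly and those of the $\psi_I$ in least squares. With "avg" denoting the average over $I\subset\Lambda$, this is the system $A_\Lambda\vartheta=V_\Lambda$, where
$$A_\Lambda=\begin{pmatrix}P_\Lambda[v_\Lambda v_\Lambda^\top]&P_\Lambda[v_\Lambda w_\Lambda^\top]\\0&h^{-2\alpha}\operatorname{avg}Z_I^\top Z_I\end{pmatrix},\qquad V_\Lambda=\begin{pmatrix}Q_\Lambda[v_\Lambda]\\h^{-2\alpha}\operatorname{avg}Z_I^\top t_I\end{pmatrix}. \tag{11}$$
It involves $Q$ only through $Q_X$.

**Lemma 8** *For $h$ below a constant, the following hold throughout $\mathcal M$. We have $\|Z_I\|,|t_I|\le Ch^\alpha$ and $\|A_\Lambda\|,\|A_\Lambda^{-1}\|,|V_\Lambda|\le C$. Moreover,*
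$$|\beta-\varphi_\Lambda\cdot A_\Lambda^{-1}V_\Lambda|\le Cr\quad\text{on }\Lambda\times\mathcal Y.$$

**Proof** For a unit vector $\theta$, write $w_\Lambda\cdot\theta=u(x)\cdot e(y)$, where $u$ is a vector of polynomials. Then $Z_I\theta=P_I[\psi_I\,u\cdot\eta]$. Let $x_I$ be the center of $I$. On $I$, the function $u-u(x_I)$ has supremum $O(h/H)$ and $C^\gamma$ norm $O(H^{-p})$. By (6), (8) and (10),
$$Z_I\theta=P_I[\psi_I\,u(x_I)\cdot\eta]+O\big(h^\alpha(h/H+H^{\gamma-p})\big).$$
The remainder is $o(h^\alpha)$ because $p<\gamma$. Also
$$\operatorname{avg}|u(x_I)|^2=|\Lambda|^{-1}\int_\Lambda|u|^2+O(h/H)\ge c.$$
Lemma 7 now shows that $\|Z_I\|\le Ch^\alpha$ and that the lower diagonal block of $A_\Lambda$ has eigenvalues in $[c,C]$. The same holds for the upper diagonal block. Hence $A_\Lambda$ and its inverse are bounded.

Write $\beta=\beta_0(x)+\Delta(x)\cdot e(y)$. Let $\vartheta=(\theta_0,\theta_1)$ hold the coefficients of the Taylor polynomials of $\beta_0$ and $\Delta$ on $\Lambda$. Then $|\vartheta|\le C$ and $\beta=\varphi_\Lambda\cdot\vartheta+O(r)$. Since $Q=\beta P$, the first block row of $V_\Lambda-A_\Lambda\vartheta$ is $O(r)$.

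Let $\Delta'$ be $\Delta$ minus its Taylor polynomial. On $\Lambda$ it has supremum $O(H^\gamma)$ and bounded $C^\gamma$ norm. By (6) and (10),
$$t_I-Z_I\theta_1=P_I[\psi_I(\beta_0+\Delta'\cdot\eta)]=O(h^\gamma+h^\alpha H^\gamma)=O(h^\gamma).$$
This bounds $t_I$ and $V_\Lambda$. It also shows that the second block row is $O(h^{-2\alpha}h^\alpha h^\gamma)=O(r)$. Thus $A_\Lambda^{-1}V_\Lambda=\vartheta+O(r)$. ∎

## 4 Risk Estimates

### 4.1 Upper bounds

Estimating (11) poses two difficulties. First, the noise in one cell may exceed its signal $h^\alpha$. As with many weak instruments [3], we need products of independent estimates, which we obtain by sample splitting [2]. Second, inverting an estimated matrix creates a bias that does not average out. The next lemma reduces this bias to any order. It is a sample-split form of the Neumann series used in empirical higher-order influence functions [16].

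**Lemma 9** *Let $U,A,V$ be matrices of fixed sizes with $\|U\|,\|A\|,\|A^{-1}\|,\|V\|\le C_0$. Suppose an estimator of the triple has bias at most $\epsilon$ and mean squared error at most $\tau^2\le1$. For each $k\ge1$, one can use $2k+1$ independent copies to estimate $A^{-1}V$ and $UA^{-1}V$ with bias $O(\epsilon+\tau^k)$ and mean squared error $O(\tau^2)$. The constants depend on $k$, $C_0$ and the sizes.*

**Proof** From one copy, set $G=\hat A^{-1}$ if this inverse exists and has norm at most $2C_0$. Otherwise set $G=0$; in that case $\|\hat A-A\|\ge1/(2C_0)$. Either way, $\|G-A^{-1}\|\le2C_0^2\|\hat A-A\|$.

Put $X_0=0$ and
$$X_i=X_{i-1}+G_i(\hat V_i-\hat A_iX_{i-1}),$$
where $G_i$ and $(\hat A_i,\hat V_i)$ come from two fresh copies. The error $D_i=X_i-A^{-1}V$ obeys
$$D_i=(\mathrm{Id}-G_i\hat A_i)D_{i-1}+G_i(\hat V_i-\hat A_iA^{-1}V).$$
The factor $\mathrm{Id}-G_i\hat A_i=(A^{-1}-G_i)A+G_i(A-\hat A_i)$ has second moment $O(\tau^2)$ and is independent of $D_{i-1}$. The last term has mean $O(\epsilon)$ and second moment $O(\tau^2)$. Hence
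$$\|\mathbf ED_i\|\le C\tau\|\mathbf ED_{i-1}\|+C\epsilon,\qquad \mathbf E\|D_i\|^2\le C\tau^2(1+\mathbf E\|D_{i-1}\|^2).$$
So $X_k$ has the stated properties. So does $\hat UX_k$, with $\hat U$ taken from the last copy. ∎

**Proof of the upper bounds in Theorem 1(b)** We may assume that $m$ is large. Fix $D\in[0,d]$ with $\Gamma(D)>d$. Let $h$ be the largest power of $1/N$ not exceeding $m^{-1/\Gamma(D)}$, and define $H,r$ by (8). Then $r\asymp m^{-\rho(D)}$.

*Folds.* Draw from each sample a fixed number of disjoint folds, enough for all the copies used below. Give them independent Poisson sizes with a common mean $n\asymp m$ and expected total $m/2$. If a sample runs out, return zero. This has probability $O(e^{-cm})$. Our final outputs are clipped to a bounded range, so we may analyze them as if the samples never ran out.

Different folds are then independent, and so are the parts of one fold in disjoint cubes. For a bounded $f$ and a cube $I$, sum $f/(n|I|)$ over the points of a fold that lie in $I$. This estimates $P_I[f]$ without bias and with variance $O(1/(m|I|))$. The same holds for $Q_I[f]$ when $f$ depends only on $x$.

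*Cells.* Put $\sigma^2=1/(mh^d)\asymp h^{\Gamma(D)-d}$. By (9), each of $Z_I$ and $t_I$ is a moment minus an expression $UA^{-1}V$ in moments of known bounded functions. Apply Lemma 9 with $k$ so large that $\sigma^k=O(h^\gamma)$. We get estimates $\hat Z_I,\hat t_I$ with bias $O(h^\gamma)$ and mean squared error $O(\sigma^2)$. They use only data in $I$.

Take an independent copy $\hat Z'_I,\hat t'_I$. By Lemma 8, the products $\hat Z_I^\top\hat Z'_I$ and $\hat Z_I^\top\hat t'_I$ have bias $O(h^{\alpha+\gamma})$ and variance $O(h^{2\alpha}\sigma^2+\sigma^4)$.

*Blocks.* Insert these products in (11), and estimate the remaining entries directly. A block has $(H/h)^d$ independent cells. The resulting estimate of $(A_\Lambda,V_\Lambda)$ therefore has bias $O(r)$ and variance at most
$$CH^{-d}\Big(\frac1{mh^{2\alpha}}+\frac1{m^2h^{4\alpha+d}}\Big)\le Cr^2h^DH^{-d},$$
by the definition of $\Gamma(D)$. Since $H^d\asymp h^{d_*}$, its mean squared error is at most
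$$\tau^2=Cr^2(1+h^{D-d_*}).$$
In each case below $\tau\to0$. Apply Lemma 9 again to obtain an estimate $\hat\vartheta_\Lambda$ of $A_\Lambda^{-1}V_\Lambda$, and set $\tilde\beta=\varphi_\Lambda\cdot\hat\vartheta_\Lambda$ on $\Lambda$.

*Weights.* If $\gamma>d/2$, take $D=d_*$. Otherwise take $D=d$, for which $\Gamma(d)=2\gamma+d$. In both cases $\Gamma(D)>d$ and $\tau=O(r)$. By Lemma 8, $\mathbf E|\tilde\beta(x,y)-\beta(x,y)|^2\le Cr^2$ at every point. Clipping $\tilde\beta$ to $[0,B]$ gives an estimate $\hat\beta$ with the required error. Averaging $\hat\beta l$ over a fresh fold estimates $Q[l]$ with error $O(r+m^{-1/2})=O(r)$, which settles the case $\gamma\le d/2$.

*Risk when $\gamma>d/2$.* Take $D=0$. Now $\tau^2\asymp r^2H^{-d}\asymp r^{2-d/\gamma}$, so $\tau^k=O(r)$ for a fixed large $k$. Put $U_\Lambda=P_\Lambda[l\varphi_\Lambda^\top]$. By Lemma 8,
$$Q[l]=H^d\sum_\Lambda U_\Lambda A_\Lambda^{-1}V_\Lambda+O(r).$$
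Lemma 9 estimates each summand with bias $O(r)$ and variance $O(r^2H^{-d})$. These estimates are independent across the $H^{-d}$ blocks. Their average has bias $O(r)$ and variance $O(r^2)$. Clipping it to $[0,1]$ completes the proof. ∎

Before clipping, the last estimate equals $n^{-1}\sum_i\tilde\beta(x_i,y_i)\,l(x_i,y_i)$, summed over one fold. It is thus a reweighted empirical risk, with possibly signed weights that do not depend on $l$. For learning one also needs a bound that is uniform over losses.

**Corollary 10** *Let $\gamma>\max\{\alpha,d/2\}$ and $(P,Q)\in\mathcal M$. Let $\mathcal G$ be a countable class of losses with values in $[0,1]$. Apply $\hat\beta$ to a second training sample of size $m$. Then, with independent random signs $\varepsilon_i$,*
$$\mathbf E\sup_{l\in\mathcal G}\Big|\frac1m\sum_i\hat\beta(x_i,y_i)\,l(x_i,y_i)-Q[l]\Big|\le2B\,\mathbf E\sup_{l\in\mathcal G}\Big|\frac1m\sum_i\varepsilon_il(x_i,y_i)\Big|+Cm^{-\rho(d_*)}.$$

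**Proof** Given $\hat\beta$, symmetrization and the contraction principle bound the deviation from $P[\hat\beta l]$ by the first term. Moreover, $|P[\hat\beta l]-Q[l]|\le\|\hat\beta-\beta\|_{L_1(P)}$. ∎

### 4.2 Lower bounds

We use the perturbation from Proposition 4(a), with the class probabilities replaced by their smooth part. Its only trace in the data is a small fluctuation of the test inputs, aligned with the fine structure of the labels. Random signs make this alignment hard to detect, as in the lower bounds for functionals in [19].

Take $D=0$ for the risk and $D=d_*$ for the weights. Let $h=N^{-j}$ be the largest power of $1/N$ not exceeding $m^{-1/\Gamma(D)}$, and let $r=h^{\gamma-\alpha}$. For the risk use a single block, $H=1$. For the weights take $H$ from (8). In both cases,
$$H^{-\gamma}\le1/r,\qquad H^d\le Ch^D. \tag{12}$$

*Training distributions.* Assign a sign $\varepsilon_I$ to each cell. In the definition of $W$, use the identity matrix at levels below $j$, and use $\varepsilon_I$ times the identity for every grid cube inside the cell $I$. Put
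$$\eta^\varepsilon=\frac{(1,\dots,1)}{K+1}+c_0W=f+\sum_I\varepsilon_If_I.$$
Here $f$ contains the constant and the levels below $j$. The constant $c_0$ is small enough that all $K+1$ class probabilities are at least $1/(2K+2)$. By (7), $\|f\|_{C^\gamma}\le C/r$ and $|f_I|\le Ch^\alpha$. Each $f_I$ is supported in $I$ and orthogonal to polynomials of degree at most $2d(p+1)$. Let $P^\varepsilon$ have uniform inputs and class probabilities $\eta^\varepsilon$.

*Weights.* Let $\chi_\Lambda$ be $\prod_{i=1}^d(4x_i(1-x_i))^{p+1}$, moved to the block $\Lambda$ and extended by zero. For $\omega_\Lambda\in\{0,1\}$, put $\chi_\omega=\sum_\Lambda\omega_\Lambda\chi_\Lambda$, so that $\|\chi_\omega\|_{C^\gamma}\le CH^{-\gamma}$. For a constant $\lambda\in(0,1/2]$, define
$$\beta^\omega(x,y)=1+\lambda r\chi_\omega(x)\big(e_1(y)-f^{(1)}(x)\big),$$
where the superscript $(1)$ denotes the first coordinate. This weight lies in $[1/2,3/2]$, and its $C^\gamma$ norm is bounded by (3) and (12). The measure $\beta^\omega P^\varepsilon$ has input density
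$$1+\lambda r\sum_I\varepsilon_I\chi_\omega f_I^{(1)}.$$
Each term of the sum integrates to zero, because $\chi_\omega$ is a polynomial of degree at most $2d(p+1)$ on each cell. So $\beta^\omega P^\varepsilon$ is a probability measure. By (7), Lemma 6 and Lemma 5(b), all the pairs $(P^\varepsilon,\beta^\omega P^\varepsilon)$ lie in $\mathcal M$ once $B$ is large enough and $\kappa$ is small enough, independently of $m$ and $\lambda$.

Let $\mathbb P_\omega$ be the joint law of the two samples when the signs are independent and uniform.

**Lemma 11** *For a small enough constant $\lambda$, if $\omega$ and $\omega'$ differ in one block, then $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'})\le1/2$.*

**Proof** Say $\omega_\Lambda=0$ and $\omega'_\Lambda=1$. Condition on the training sample and on the signs outside $\Lambda$. These have the same law under both hypotheses. The training likelihood factorizes over cells, so the signs inside $\Lambda$ remain independent. Denote their conditional means by $\mu_I$.

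Under $\omega$, the test inputs are now iid from a fixed density $q_0$ that equals one on $\Lambda$. Under $\omega'$, given the remaining signs, they are iid from $q_0+\sum_{I\subset\Lambda}\varepsilon_I\xi_I$, where $\xi_I=\lambda r\chi_\Lambda f_I^{(1)}$. Put
$$a_I=m\int\xi_I^2\le C\lambda^2mh^{2\gamma+d}.$$
Let $\varepsilon'$ be a conditionally independent copy of the signs. The conditional chi-square divergence, plus one, equals
$$\mathbf E\Big(1+\sum_{I\subset\Lambda}\varepsilon_I\varepsilon'_I\frac{a_I}m\Big)^m\le\prod_{I\subset\Lambda}(\cosh a_I+\mu_I^2\sinh a_I)\le e^S,\qquad S=\sum_{I\subset\Lambda}\Big(\frac{a_I^2}2+\mu_I^2a_I\Big).$$

To bound $\mu_I$, fix the training inputs, and suppose $n_I$ of them lie in $I$. Let $L_\pm$ be the probability mass functions of their labels under $\varepsilon_I=\pm1$. The expectation of $\mu_I^2$ over these labels is
$$\sum\frac{(L_+-L_-)^2}{2(L_++L_-)}\le\sum\big(\sqrt{L_+}-\sqrt{L_-}\big)^2\le Cn_Ih^{2\alpha},$$
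by subadditivity of squared Hellinger distance. Hence $\mathbf E\mu_I^2\le\min\{1,Cmh^{d+2\alpha}\}$. Summing over the cells of $\Lambda$ and using (12),
$$\mathbf ES\le C\lambda^2\Big(m^2h^{4\gamma+d+D}+\min\{mh^{2\gamma+D},\ m^2h^{2\gamma+2\alpha+d+D}\}\Big).$$

By the choice of $h$, one of the two entries of the minimum is at most one. If it is the first, then $m^2h^{4\gamma+d+D}\le h^{d-D}\le1$. If it is the second, then $m^2h^{4\gamma+d+D}\le h^{2\gamma-2\alpha}\le1$. Thus $\mathbf ES\le C\lambda^2$, and
$$\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'})\le\mathbf E\min\{1,\sqrt{e^S-1}\}\le\sqrt{2\,\mathbf ES}\le C\lambda.\qquad∎$$

**Proof of the lower bounds in Theorem 1(b)** For the risk, take $l=e_1(y)$. Whatever the signs, $Q[l]=1/(K+1)$ when $\omega=0$. When $\omega=1$, it is larger by
$$\lambda r\int\chi_\omega\,(\eta^\varepsilon)^{(1)}\,(1-f^{(1)})\ge cr.$$
By Lemma 11, every estimator has expected error at least $cr$ under one of the two mixtures, and hence at some pair in $\mathcal M$.

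For the weights, note that $\beta^\omega$ does not depend on the signs, and that
$$\|\hat\beta-\beta^\omega\|_{L_1(P^\varepsilon)}\ge c\sum_\Lambda\int_\Lambda|\hat\beta(x,1)-\beta^\omega(x,1)|\,dx.$$
Flipping $\omega_\Lambda$ moves $\beta^\omega(\cdot,1)$ by at least $crH^d$ in $L_1(\Lambda)$. By Lemma 11, the expected errors on $\Lambda$ before and after the flip add up to at least $crH^d$. Averaging over $\omega$ and summing over the $H^{-d}$ blocks gives an error of at least $cr$, as in Assouad's lemma.

In both cases $r\asymp m^{-\rho(D)}$. This completes the proof of Theorem 1. ∎

## 5 An Example in High Dimension

Roughness is one way for labels to vary in directions that selection cannot follow. In high dimension, even a logistic model can do so approximately.

Let $\mathcal X$ be the sphere of radius $\sqrt d$ in $\mathbb R^d$, with $d\ge2$, and let $\mathcal Y=\{0,1\}$. Fix $Q_X$ with density $q\le B$ relative to the uniform distribution. Fix also a continuous kernel with $k(x,x)\le1$, feature map $\Phi$ and Hilbert space $\mathcal H$. Then draw a uniform unit vector $\theta$, and let $\zeta(x)=F(\theta\cdot x)$ for a measurable link $F$ with values in $[0,1]$. The variance $v=\operatorname{Var}_\theta F(\theta\cdot x)$ does not depend on $x$, and we assume $v>0$.

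Let $g:\mathcal X\to[0,1]$ be an estimate of the training class probability $\eta$, computed from separate data. Let $\hat\beta$ minimize (2) with the feature map $\Psi=((1-g)\Phi,\,g\Phi)$, subject to $\|b(\cdot,y)\|_{\mathcal H}\le B$ for $y=0,1$. This is a convex quadratically constrained program.

**Theorem 12** *Suppose $\beta(\cdot,y)$ and $1/\beta(\cdot,y)$ have $\mathcal H$-norm at most $B$ for both $y$. The weight $\beta$ may depend on $\theta$. With the expectation taken over $\theta$ and all the data,*
$$\mathbf E\|\hat\beta-\beta\|_{L_1(P)}^2\le\frac{CB^5}{v}\Big(m^{-1/2}+d^{-1/2}+\mathbf E\|g-\eta\|^2_{L_2(P_X)}\Big),$$
*where $C$ is an absolute constant.*

**Proof** For a pair of functions $\delta=(\delta_0,\delta_1)$, write $\delta_t=(1-t)\delta_0+t\delta_1$. Take $\delta_y=\hat\beta(\cdot,y)-\beta(\cdot,y)$.

The map $b\mapsto m^{-1}\sum_ib(x_i,y_i)\Psi(x_i)$ is an average of independent operators of Hilbert–Schmidt norm at most one. So the expected largest deviation of the objective from $\|P[(b-\beta)\Psi]\|$ over feasible $b$ is at most $CB/\sqrt m$. Since $\beta$ is feasible, $\mathbf E\|P[\delta\Psi]\|\le CB/\sqrt m$. The inner product of $P[\delta\Psi]$ with $\delta$ is $P[\delta_\eta\delta_g]$. Using $\delta_\eta^2\le2\delta_\eta\delta_g+(\delta_\eta-\delta_g)^2$, we obtain
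$$\mathbf EP[\delta_\eta^2]\le CB^2\big(m^{-1/2}+\mathbf E\|g-\eta\|^2_{L_2(P_X)}\big). \tag{13}$$

Put $u=\delta/\beta$ and $w=u_1-u_0$. Since $u_\zeta\,dQ_X=\delta_\eta\,dP_X$ and $dP_X/dQ_X\le B$, we have $Q[u_\zeta^2]\le BP[\delta_\eta^2]$. Expand
$$u_\zeta^2=u_0^2+2u_0w\zeta+w^2\zeta^2.$$
By the product rule for kernels, $2u_0w$ and $w^2$ have norm at most $CB^4$ in the space of the kernel $k^4$. Denote its feature map by $\Phi_4$. For $i=1,2$, put
$$\mu_i=\mathbf E_\theta\zeta(x)^i,\qquad \Xi_i=\|Q[(\zeta^i-\mu_i)\Phi_4]\|.$$
Replacing $\zeta^i$ by $\mu_i$ in the expansion gives
$$Q[(u_0+\mu_1w)^2+vw^2]\le BP[\delta_\eta^2]+CB^4(\Xi_1+\Xi_2). \tag{14}$$

On $L_2$ of the uniform distribution, the covariance operator of the random function $\zeta^i$ is rotation invariant, annihilates constants and has trace at most one. Every space of spherical harmonics of positive degree has dimension at least $d$, so this operator has norm at most $1/d$. Expanding $\Phi_4$ in an orthonormal basis yields
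$$\mathbf E\Xi_i^2\le d^{-1}\int q^2\,k(x,x)^4\le B/d.$$

Finally, the integrand on the left of (14) is at least $(v/2)\max_yu_y^2$, and $\|\hat\beta-\beta\|_{L_1(P)}^2=(Q|u|)^2\le Q[\max_yu_y^2]$. Combining (13) and (14) proves the claim. ∎

## 6 Discussion

Unlabeled data can correct a selection bias that acts on inputs and labels together. In Hölder classes, the condition is that selection be smoother than the labels. For weights of smoothness above $d/2$, Theorem 1 gives the minimax cost of the correction up to constants.

The two key assumptions have different standing. Given smooth selection, Lemma 5 makes roughness a property of the observable training distribution, and the upper bounds use it only at the scale $h$. Smoothness of selection is a modeling commitment: the same data can always be explained by covariate shift with a possibly rough weight. Generic does not mean universal either, since labels as smooth as the selection rule remain unidentified by Proposition 4.

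Our optimal estimators use the parameters of $\mathcal M$ and many sample splits, and we have not tested them empirically. We leave open adaptation to unknown parameters, the sharp rates for $\gamma\le d/2$, and rates for continuous labels.

## References

[1] D. W. K. Andrews. Examples of $L^2$-complete and boundedly-complete distributions. *J. Econometrics* 199, 2017.

[2] J. Angrist and A. Krueger. Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econ. Statist.* 13, 1995.

[3] J. Chao and N. Swanson. Consistent estimation with a large number of weak instruments. *Econometrica* 73, 2005.

[4] L. Chen, M. Zaharia and J. Zou. Estimating and explaining model performance when both covariates and labels shift. *NeurIPS*, 2022.

[5] A. Datta and M. L. Stein. Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

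[6] X. d'Haultfœuille. A new instrumental method for dealing with endogenous selection. *J. Econometrics* 154, 2010.

[7] J. C. Escanciano, D. Jacho-Chávez and A. Lewbel. Identification and estimation of semiparametric two-step models. *Quantitative Economics* 7, 2016.

[8] E. Giné and R. Nickl. Confidence bands in density estimation. *Ann. Statist.* 38, 2010.

[9] Y. Guan, G. Page, B. Reich, M. Ventrucci and S. Yang. Spectral adjustment for spatial confounding. *Biometrika* 110, 2023.

[10] J. Heckman. Sample selection bias as a specification error. *Econometrica* 47, 1979.

[11] L. Hörmander. The boundary problems of physical geodesy. *Arch. Rational Mech. Anal.* 62, 1976.

[12] J. Huang, A. Smola, A. Gretton, K. Borgwardt and B. Schölkopf. Correcting sample selection bias by unlabeled data. *NIPS*, 2006, and extended technical report.

[13] D. Kim and Y. J. Lee. Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353.

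[14] W. Li, W. Miao and E. Tchetgen Tchetgen. Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. arXiv:2110.05776.

[15] Z. Lipton, Y.-X. Wang and A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.

[16] L. Liu, R. Mukherjee, W. Newey and J. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

[17] S. Maity, M. Yurochkin, M. Banerjee and Y. Sun. Understanding new tasks through the lens of training data via exponential tilting. *ICLR*, 2023.

[18] C. Paciorek. The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statist. Sci.* 25, 2010.

[19] J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Statist.* 3, 2009.

[20] Y. Yu and C. Szepesvári. Analysis of kernel mean matching under covariate shift. *ICML*, 2012.

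[21] K. Zhang, B. Schölkopf, K. Muandet and Z. Wang. Domain adaptation under target and conditional shift. *ICML*, 2013.
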